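# The price of ordinal factors in nonnegative tensor completion for counterfactual prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhen and Wang (2024) predict counterfactual outcomes with a nonnegative CP decomposition in which every policy factor is nondecreasing. The belief behind this constraint is weaker: the mean outcome is nondecreasing in the policy level. We determine what the method achieves under the weaker belief. For bounded monotone tensors of nonnegative CP rank $r$, with $r$ fixed and sufficiently large, the worst-case mean squared error of approximation by $R$ ordinal components is $R^{-\Theta(1/\sqrt r)}$, once $R$ is large and there are at least $R^2$ units and days. We then consider $N$ units, $N$ days, a fixed number $M\ge2$ of randomly assigned policies, and bounded outcomes and fitted values. Ordinal least squares, solved to near-global optimality and tuned by an oracle, has worst-case error $N^{-\Theta(1/\sqrt r)}$. Imposing monotonicity on the tensor itself gives $O(r\log N/N)$. The lower bounds come from tensors that violate the ordinal constraint in a single column.

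*Key words and phrases.* Causal inference, misspecification, monotone treatment response, nonnegative rank, tensor decomposition.

## 1. Introduction

A country can follow only one mobility policy on a given day, so its outcomes under the other policies must be imputed. Zhen and Wang (2024) arrange the mean potential outcomes in a country by policy by time tensor and fit a nonnegative CP decomposition by least squares. They require the time factors to be piecewise constant and the policy factors to be nondecreasing. With $N$ countries, $N$ days and a fixed number of policies, their Theorem 5.1 gives a mean squared error of order $r\log N/N$ when the truth has such a decomposition with $r$ components.

The ordinal constraint is motivated by the belief that looser restrictions do not reduce mortality. This is a mean version of the monotone treatment response assumption of Manski (1997). It concerns the tensor, whereas the constraint concerns each of its latent components. Every nonnegative monotone tensor does have an ordinal decomposition if enough components are allowed, and the number of components is a tuning parameter. One might therefore expect the guarantee to extend to monotone low-rank tensors at the cost of a moderately larger fitted rank.

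The question is related to the gap between rank and nonnegative rank, because an ordinal decomposition gives a nonnegative factorization of each treatment effect matrix. Squares of low-rank matrices give exponential gaps when the rank grows (Fiorini et al. (2015)). At rank three, the nonnegative rank of an $n\times n$ matrix can be at least of order $\sqrt n$ (Fiorini, Rothvoß and Tiwary (2012); Shitov (2019)). Kwan, Sauermann and Zhao (2022) obtain $n^{1-o(1)}$ at rank $n^{o(1)}$. More recently, de Gois, Santos and Vieira (2026) show that four-dimensional quantum statistics, which are built from squared inner products, cannot be simulated exactly with finite classical communication.

However, these statements concern exact representations and do not determine a statistical rate. For that we need to know how fast the average approximation error decays at fixed rank. We also need to know whether a fit flexible enough to remove this error must absorb noise. Rounding the latent vectors to a grid gives approximation error $R^{-c/r}$ with $R$ components, and this turns out not to be the right order of the exponent.

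We make three contributions, for fixed and sufficiently large $r$. First, we show that the approximation exponent is of order $1/\sqrt r$, by proving both an upper and a lower bound. We are not aware of an earlier determination of this order, even for matrices. Second, for $N$ countries, $N$ days and any fixed number $M\geq 2$ of policies, we construct one tensor on which every near-global ordinal least squares fit has error at least $N^{-C/\sqrt r}$. The bound holds simultaneously for all ranks and fusion parameters, so no tuning rule avoids it. Third, for bounded outcomes and fitted values, we show that a fixed tuning attains $N^{-c/\sqrt r}$, and that constraining the tensor in place of its factors restores the rate $r\log N/N$.

The proofs borrow several ideas. The upper bound uses a form of the economic cap covering of Bárány and Larman (1988). Bounded-size factorizations away from a cap also appear in Kwan, Sauermann and Zhao (2022), who credit Shitov. Our recursion follows the pattern of the protocol of Babai, Frankl and Simon (1986) for set disjointness under product distributions, with volume in the role of universe size. A square root of the rank also occurs in the bound of Lovett (2016) for Boolean matrices. The lower bound is a hyperplane separation argument, as in Rothvoss (2017). It exploits the fact that convolution controls second-order Fisher information, while a density with a double zero has infinite second-order information (Lions and Toscani (1995); Bobkov (2024), Theorem 1.5 and Example 2.5). We combine this with Fourier averaging over projections, as in Kaufman (1968), and Maurey's sampling argument (Pisier (1981)).

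Section 2 fixes notation, and Section 3 describes the model and the example. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the appendices.

## 2. Notations

Let $[n]=\{1,\dots,n\}$. For a matrix or tensor $\mathcal T$, let $|\mathcal T|_1$ be the average absolute entry and $|\mathcal T|_2^2$ the average squared entry, so that $|\mathcal T|_1\le|\mathcal T|_2$. For a vector $f$, let $\bar f$ be its average and $\|f\|_\infty$ its largest absolute entry.

The nonnegative rank of a matrix, written $\operatorname{rank}_+$, is the least number of nonnegative rank-one matrices that sum to it. The nonnegative CP rank of a tensor is defined in the same way. Constants such as $C_r$ and $c_d$ are positive, depend only on their subscript, and may change from line to line.

## 3. Counterfactual prediction under monotone response

### 3.1. Model and estimator

Let $\mathcal A_{n,m,t}$ be the potential outcome of unit $n\in[N]$ under policy $m\in[M]$ on day $t\in[T]$, and let $\Theta^*=\mathbb E\mathcal A$. For each $(n,t)$ we observe the policy $X_{n,t}$ and the single outcome $\mathcal A_{n,X_{n,t},t}$. Put

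$$\langle\mathcal T,\mathcal T'\rangle_\Omega=\frac1{NT}\sum_{n,t}\mathcal T_{n,X_{n,t},t}\,\mathcal T'_{n,X_{n,t},t},\qquad F(\Theta)=|\Theta-\mathcal A|_\Omega^2,$$

where $|\cdot|_\Omega$ is the associated seminorm. Note that $|\mathcal T|_\Omega\le\sqrt M\,|\mathcal T|_2$ for every assignment.

For $B\in[3,\infty]$, let $\Gamma_B(R,\kappa)$ consist of the tensors with entries at most $B$ that can be written as

$$\Theta_{n,m,t}=\sum_{j=1}^R U_{n,j}V_{m,j}W_{t,j},\tag{1}$$

where $U,V,W$ are nonnegative, each column of $V$ is nondecreasing, and each column of $W$ has at most $\kappa-1$ jumps. The choice $B=\infty$ gives the feasible set in problem (6) of Zhen and Wang (2024). A finite $B$ reflects the boundedness imposed in their theory.

A *fit over* a set $\mathcal C$ is any $\hat\Theta\in\mathcal C$ with

$$F(\hat\Theta)\le\inf_{\mathcal C}F+1/N.$$

The tolerance ensures that fits exist.

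Finally, let $\mathcal M_r$ be the set of tensors with entries in $[0,2]$ and nonnegative CP rank at most $r$ that satisfy

$$\Theta_{n,1,t}\le\Theta_{n,2,t}\le\dots\le\Theta_{n,M,t}\quad\text{for all }n,t.$$

The bound $2$ only fixes the scale.

### 3.2. A monotone tensor with one decreasing factor

Let $M\ge2$ and $\iota_m=1\{m>M/2\}$. Given vectors $x_n,z_t\in[-1,1]^d$, define

$$\Theta^*_{n,m,t}=1+\iota_m\,\frac{\langle x_n,z_t\rangle^2}{d^2}.\tag{2}$$

This tensor is nondecreasing in $m$ and has entries in $[1,2]$. Moreover,

$$\Theta^*_{n,m,t}=(1-\iota_m)+\frac{\iota_m}{2d^2}\sum_{i,j=1}^d\sum_{s=\pm1}(1+s\,x_{n,i}x_{n,j})(1+s\,z_{t,i}z_{t,j}).\tag{3}$$

Hence $\Theta^*\in\mathcal M_r$ whenever $r\ge2d^2+1$. All policy factors in (3) are nondecreasing except the first.

If the weight $1/(2d^2)$ is split equally between $U$ and $W$, their rows have Euclidean norm at most $\sqrt3$, and those of $V$ have norm at most $\sqrt r$. After rescaling, the incoherence condition (12) of Zhen and Wang (2024) holds with $\xi=(9r)^{1/6}$, whatever the dimensions.

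## 4. Asymptotic properties

Throughout, $r_0$, $c_0$ and $C_0$ are absolute constants. The proofs allow $r_0=10^7$, $c_0=1/30$ and $C_0=3600$, and we have not optimized these values. We begin with approximation.

**THEOREM 4.1.**

(a) *For all $r,R,N,M,T\ge1$ and all $\Theta^*\in\mathcal M_r$,*

$$\inf_{\Theta\in\Gamma_3(R,T)}|\Theta-\Theta^*|_2^2\le C_r\,R^{-1/(13\sqrt r)}.$$

(b) *Let $r\ge r_0$, and let $R$ be sufficiently large in terms of $r$. If $M\ge2$ and $\min\{N,T\}\ge R^2$, then some $\Theta^*\in\mathcal M_r$ of the form (2) satisfies*

$$\inf_{\Theta\in\Gamma_\infty(R,T)}|\Theta-\Theta^*|_2^2\ge R^{-C_0/\sqrt r}.$$

Thus, for large fixed $r$, accuracy $\delta\to0$ requires $\delta^{-\Theta(\sqrt r)}$ ordinal components in the worst case. Part (a) does not depend on the number of policies. It is also compatible with fusion. If $\Theta^*$ is constant in time on each of $\kappa$ consecutive segments, averaging the approximant over these segments puts it in $\Gamma_3(R,\kappa)$ and does not increase its error.

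For estimation we use two assumptions.

**ASSUMPTION A.** We have $T=N$. The number $M\ge2$ and a probability vector $p=(p_1,\dots,p_M)$ with positive entries are fixed. The policies $X_{n,t}$ are independent with law $p$ and are independent of $\mathcal A$.

**ASSUMPTION B.** The entries of $\mathcal A$ are independent and take values in $[0,3]$.

These are special cases of the assignment and noise conditions of Zhen and Wang (2024). In particular, the slow rate below is not caused by confounding, poor overlap or heavy tails.

**THEOREM 4.2.** *Suppose Assumption A holds. Fix $r$ and $B\in[3,\infty]$, and let $N$ be sufficiently large in terms of $r,M,p,B$. Each conclusion below holds with probability at least $1-1/N$.*

(a) *If $r\ge r_0$, there are a tensor $\Theta^*\in\mathcal M_r$ of the form (2) and outcomes with this mean satisfying Assumption B such that, simultaneously for all $R,\kappa\ge1$, every fit $\hat\Theta$ over $\Gamma_B(R,\kappa)$ satisfies*

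$$|\hat\Theta-\Theta^*|_2^2\ge N^{-C_0/\sqrt r}.$$

(b) *If $B<\infty$, $\Theta^*\in\mathcal M_r$ and Assumption B holds, every fit over $\Gamma_B(\lfloor\sqrt N\rfloor,N)$ satisfies*

$$|\hat\Theta-\Theta^*|_2^2\le N^{-c_0/\sqrt r}.$$

(c) *If $\Theta^*\in\mathcal M_r$ and Assumption B holds, every fit over $\mathcal M_r$ satisfies*

$$|\hat\Theta-\Theta^*|_2^2\le C_{M,p}\,\frac{r\log N}{N}.$$

Part (a) covers selection of $(R,\kappa)$ by BIC, by cross-validation, or by an oracle that knows $\Theta^*$. It does not follow from Theorem 4.1(b), since the approximation error vanishes for large $R$ and $\kappa$. The proof shows that an accurate ordinal decomposition either has spare components or has time factors concentrated on short periods. In both cases it can be modified to fit the noise appreciably better, so it is not a least squares fit.

Parts (a) and (b) identify the order of the best exponent available to the method on $\mathcal M_r$. Part (c) shows that the loss is due to the factorwise constraint. Under Assumption A, the propensity-weighted loss of Zhen and Wang (2024) is within constant factors of $|\cdot|_2^2$, so the same rates hold for that loss.

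## 5. Conclusion and discussions

The guarantee of Zhen and Wang (2024) cannot be extended from ordinal factors to monotone response. In the setting of Theorem 4.2, the method remains polynomially consistent if its rank grows, but the best exponent falls from $1$ to order $1/\sqrt r$. This does not contradict their theorem, in which the rank counts ordinal components.

The results have three limitations. First, they determine the exponent only up to absolute constants, and our constants give no numerical conclusion at the rank $18$ selected for the COVID-19 data. Second, Theorem 4.2 concerns near-global minimizers. A local algorithm is subject to Theorem 4.1(b), but early stopping at a very large rank is not covered. Third, we do not give an efficient algorithm for any of the fits. It would be useful to find the smallest $r$ at which the slowdown begins.

## Appendix A: Proof of Theorem 4.1(a)

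Let $P\subset\mathbb R^r$ be a convex body and let $v\in(0,1)$. Let $\ell_1,\dots,\ell_N$ be nonconstant affine functions that are nonnegative on $P$. Define

$$\lambda_n=\frac{\ell_n-\min_P\ell_n}{a_n},\qquad P_n=\{y\in P:\lambda_n(y)\le1\},$$

where $a_n>0$ is chosen so that $\operatorname{vol}P_n=v\operatorname{vol}P$. We call $P_n$ the *cap* of row $n$.

**LEMMA A.1.** *For any finite family of points $y_t\in P$, there is a matrix $D$ with $\operatorname{rank}_+D\le C_r/v$ such that $D_{n,t}\in\{0,\ell_n(y_t)\}$ for all $n,t$, and $D_{n,t}=\ell_n(y_t)$ whenever $y_t\notin P_n$.*

*Proof.* Let $P_n'$ be $P_n$ shrunk by the factor $1/2$ about its centroid $o_n$. The centroid satisfies the classical inclusion $-(P_n-o_n)\subset r(P_n-o_n)$. Hence every affine $f$ that is nonnegative on $P_n$ satisfies

$$\max_{P_n}f\le(r+1)f(o_n)\le2(r+1)f(y)\qquad\text{for all }y\in P_n'.\tag{4}$$

Choose a maximal pairwise disjoint subfamily of the $P_n'$. By volume it has at most $2^r/v$ members. Assign each row $n$ to a member $n_0$ for which $P_n'\cap P'_{n_0}\neq\emptyset$.

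At a point of this intersection $\lambda_n\le1$, so (4) gives $\lambda_n\le2(r+1)$ on $P_{n_0}$. Now let $y\in P$ have $s=\lambda_{n_0}(y)>1$, and let $y_0\in P$ be a zero of $\lambda_{n_0}$. The point $(1-1/s)y_0+y/s$ lies in $P_{n_0}$, and $\lambda_n(y_0)\ge0$. Therefore $\lambda_n(y)\le2(r+1)s$. The argument is symmetric in $n$ and $n_0$, so with $b=2r+3$,

$$b^{-1}(1+\lambda_{n_0})\le1+\lambda_n\le b\,(1+\lambda_{n_0})\qquad\text{on }P.\tag{5}$$

Fix $n_0$ and give the $(r+1)$-dimensional space of affine functions the norm $\max_P|f|/(1+\lambda_{n_0})$. By Auerbach's lemma, it has a basis of unit vectors whose coordinate functionals have norm one. By (5), the functions $\lambda_n$ assigned to $n_0$ have coordinates in $[-b,b]^{r+1}$. Divide this cube into $C_r$ cubes of side $1/(2b(r+1))$, and group the rows according to the small cube containing $\lambda_n$.

Within a group, each $\lambda_n$ is a convex combination of the $2^{r+1}$ vertices of the small cube. Each vertex $g$ is an affine function satisfying

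$$|g-\lambda_n|\le\frac{1+\lambda_{n_0}}{2b}\le\frac{1+\lambda_n}{2}\qquad\text{on }P.$$

In particular $g\ge0$ on $P\setminus P_n$.

For the rows of this group, set $D_{n,t}=\ell_n(y_t)$ if all the vertices are nonnegative at $y_t$, and set $D_{n,t}=0$ otherwise. On the retained columns, $\ell_n=\min_P\ell_n+a_n\lambda_n$ is a nonnegative combination of the vertices and the constant function. These rows of $D$ therefore have nonnegative rank at most $2^{r+1}+1$. Summing over the at most $C_r/v$ groups proves the lemma. ∎

**PROPOSITION A.2.** *Let $A\in[0,1]^{N\times T}$ have rank at most $r$, and let $1/\delta\ge r+1$ be an integer. There is a matrix $D$ with*

$$\operatorname{rank}_+D\le C_r\,\delta^{-3\lceil\sqrt r\rceil}$$

*such that $D_{n,t}\in\{0,A_{n,t}+\delta\}$ for all $n,t$, and $D_{n,t}=A_{n,t}+\delta$ for all but a fraction $2\delta$ of the entries.*

*Proof.* One rank-one term handles all zero rows. We may therefore assume that there are none, and that the rank is exactly $r$.

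Work in the column space $\mathcal S\subset\mathbb R^N$ of $A$, with its $r$-dimensional volume. Put $Q=\mathcal S\cap[-1,1]^N$, and let $y_t\in Q$ be column $t$. Let $\ell_n(y)$ be the $n$th coordinate of $y$ plus $\delta$, so that $\ell_n(y_t)=A_{n,t}+\delta$. Set

$$q=\lceil\sqrt r\rceil,\qquad v=2^{-r}(\delta/3)^q.$$

We build a tree. A node is a pair $(P,I)$, where $P$ is a convex body on which every $\ell_n$ is nonnegative and $I$ is a nonempty set of columns satisfying

$$y_t+\delta Q\subset P\qquad\text{for all }t\in I.\tag{6}$$

The root has $P=\{y\in2Q:\ell_n(y)\ge0\text{ for all }n\}$ and $I=[T]$.

At a node, form the caps $P_n$. Call $t\in I$ *light* if $y_t$ lies in at most $\delta N$ caps, and *heavy* otherwise. Define $D$ on the light columns by Lemma A.1. This uses at most $C_r/v$ terms and misses at most $\delta N$ entries in each such column.

By averaging, any set of heavy columns has at least a fraction $\delta$ of its members in a single cap. Select such a cap, remove the columns it contains, and repeat up to $\delta^{-2}$ times. The fraction of heavy columns left is at most $e^{-1/\delta}\le\delta^2$. Discard them, setting $D=0$ there.

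For each selected cap $P_n$, create a child with the columns removed by that cap and the body

$$P^{\rm new}=\{y\in P:\lambda_n(y)\le2\}.$$

Property (6) passes to the child. Indeed, if $y_t\in P_n$ and $u\in\delta Q$, then $y_t\pm u\in P$, and so

$$\lambda_n(y_t+u)=2\lambda_n(y_t)-\lambda_n(y_t-u)\le2.$$

Shrinking $P^{\rm new}$ by $1/2$ about a zero of $\lambda_n$ in $P$ maps it into $P_n$. Hence $\operatorname{vol}P^{\rm new}\le(\delta/3)^q\operatorname{vol}P$. A node at depth $q$ would have volume at most

$$(\delta/3)^{q^2}\,2^r\operatorname{vol}Q<\operatorname{vol}(\delta Q),$$

contradicting (6).

All depths are therefore less than $q$, and the tree has at most $\delta^{-2q}$ nodes. The total number of terms is at most $\delta^{-2q}C_r/v\le C_r\delta^{-3q}$. Every column is either light at exactly one node or discarded. Nodes of equal depth have disjoint column sets, so the discarded fraction is at most $q\delta^2\le\delta$. ∎

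*Proof of Theorem 4.1(a).* Let $J\ge r+1$ be an integer. Split $[M]$ into at most $J$ consecutive bins of length at most $\lceil M/J\rceil$, with first levels $1=m_1<m_2<\cdots$. Let $\Theta'$ equal $\Theta^*_{:,m_i,:}$ throughout bin $i$. Each bin has at most $M/J$ levels other than its first, and each policy fiber increases by at most $2$ in total. Thus $|\Theta'-\Theta^*|_1\le2/J$.

Put $A_1=\Theta^*_{:,1,:}/2$ and $A_i=(\Theta^*_{:,m_i,:}-\Theta^*_{:,m_{i-1},:})/2$ for $i\geq2$. These matrices have entries in $[0,1]$. They have rank at most $r$, because all slices are linear combinations of the same $r$ rank-one matrices. Proposition A.2 with $\delta=J^{-2}$ gives matrices $D_i\le A_i+\delta$ with $|D_i-A_i|_1\le3\delta$. Define

$$\tilde\Theta_{n,m,t}=2\sum_i(D_i)_{n,t}\,1\{m\ge m_i\}.$$

This tensor has an ordinal decomposition with at most $C_rJ^{1+6\lceil\sqrt r\rceil}\le C_rJ^{13\sqrt r}$ components. Its entries are at most $2+2/J\le3$, and $|\tilde\Theta-\Theta'|_1\le6/J$. Consequently,

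$$|\tilde\Theta-\Theta^*|_2^2\le3|\tilde\Theta-\Theta^*|_1\le24/J.$$

Take the largest $J$ that $R$ components allow. The bounded range of $R$ for which no $J\ge r+1$ is allowed is handled by the zero tensor and a larger $C_r$. ∎

## Appendix B: Proof of Theorem 4.1(b)

Fix an even integer $d=2k\ge16$, and let $\mathbb U$ be the uniform distribution on $[-1,1]^d$. For $h>0$ put

$$\phi(u)=(1-u^2)_+^3,\qquad\psi(u)=\phi''(u/h)-\phi(u/h)^2.$$

Then $|\psi|\le7$, and $\psi$ is $(52/h)$-Lipschitz.

**LEMMA B.1.** *If $x$ and $z$ are independent and each has density at most $N$ with respect to $\mathbb U$, then*

$$\mathbb E\,\psi(\langle x,z\rangle)\le16d^2N^{24/d}h^4.$$

*Proof.* Write $x=(x',x'')$ and $z=(z',z'')$ in blocks of length $k$. Conditionally on $(x'',z')$, the variables $\alpha=\langle x',z'\rangle$ and $\beta=\langle x'',z''\rangle$ are independent and lie in $[-k,k]$.

Let $\chi$ be the conditional characteristic function of $\alpha$, and let $\rho(\cdot\mid x'')$ be the conditional Lebesgue density of $x'$. The joint Lebesgue density of $x$ is at most $N4^{-k}$, so

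$$\mathbb E\int\rho(u\mid x'')^2\,du\le N2^{-k}.$$

The vector $z'$ is independent of $x''$ and has Lebesgue density at most $N2^{-k}$. Plancherel's identity in the variable $z'$ gives

$$\mathbb E|\chi(\tau)|^2\le N^24^{-k}(2\pi/|\tau|)^k\le(\Lambda/|\tau|)^k,\qquad\Lambda=2N^{2/k}.$$

Let $S_1=(2\pi)^{-1}\int\tau^2|\chi(\tau)|\,d\tau$. Since $|\chi|\le1$ and $k\ge8$, Minkowski's inequality yields

$$(\mathbb ES_1^2)^{1/2}\le\frac{\Lambda^3}{\pi}\Big(\frac13+\frac1{k/2-3}\Big)\le\frac{\Lambda^3}2.$$

By Fourier inversion, $\alpha$ almost surely has a $C^2$ conditional density $f$ with $|f''|\le S_1$. Since $0\le f(a)+uf'(a)+S_1u^2/2$ for all $u$, we have $f'^2\le2S_1f$. In the same way, $\beta$ has a $C^2$ conditional density $g$ with $g'^2\le2S_2g$ and $(\mathbb ES_2^2)^{1/2}\le\Lambda^3/2$.

Integrating by parts once in each variable,

$$\begin{aligned}
\iint\phi''\Big(\frac{a+b}h\Big)f(a)g(b)\,da\,db
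&=h^2\iint\phi\Big(\frac{a+b}h\Big)f'(a)g'(b)\,da\,db\\
&\le\iint_{[-k,k]^2}2h^2\phi\Big(\frac{a+b}h\Big)\sqrt{S_1S_2f(a)g(b)}\,da\,db\\
&\le\iint\phi\Big(\frac{a+b}h\Big)^2f(a)g(b)\,da\,db+4k^2h^4S_1S_2.
\end{aligned}$$

Taking expectations and using the Cauchy–Schwarz inequality gives $\mathbb E\psi(\alpha+\beta)\le k^2\Lambda^6h^4$, as claimed. ∎

The next result says that a nonnegative approximation of a suitable matrix must be inaccurate, have many terms, or have concentrated column factors.

**PROPOSITION B.2.** *Let $N$ be sufficiently large in terms of $d$, let $1\le K\le N$, and put $\omega=N^{-300/d}$. There are $x_1,\dots,x_N,z_1,\dots,z_K\in[-1,1]^d$ for which the matrix $A_{n,b}=\langle x_n,z_b\rangle^2/d^2$ has the following property. For every $R\ge0$ and every $D=\sum_{j=1}^Rf_jg_j^\top$ with nonnegative $f_j\in\mathbb R^N$ and $g_j\in\mathbb R^K$,*

$$|A-D|_1+\frac RN+\frac1K\sum_{j=1}^R\bar f_j\|g_j\|_\infty\ge3\omega.\tag{7}$$

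*The last term on the left is at most $R/K+|A-D|_1$.*

*Proof. Step 1: choice of scale.* Let $Z=\langle x,z\rangle$ for independent $x,z\sim\mathbb U$. Its characteristic function is

$$\Big(\frac1\tau\int_0^\tau\frac{\sin u}{u}\,du\Big)^d,$$

which is nonnegative and integrable. So $Z$ has a continuous density $\rho_d$ with $\rho_d(0)>0$. As $h\to0$,

$$h^{-3}\,\mathbb E[\psi(Z)Z^2]\to\rho_d(0)\int(2\phi-u^2\phi^2)\,du>0.$$

Hence there is $a_d>0$ such that $\gamma=a_dh^3$ satisfies $\mathbb E[\psi(Z)Z^2/d^2]\ge8\gamma$ for all small $h$. Take $h=c_dN^{-24/d}$, with $c_d$ so small that the bound in Lemma B.1 is at most $\gamma$. Then $\gamma$ is a constant multiple of $N^{-72/d}$. Put $s=\lceil\gamma^{-3}\rceil$.

*Step 2: a finite cover.* Let $\mathcal F$ consist of the functions $x\mapsto\int\psi(\langle x,z\rangle)\,\nu(dz)$, where $\nu$ ranges over probability measures on the cube. Choose a grid $\mathcal N$ that approximates every point of the cube within $\gamma h/(208d)$ in each coordinate, with $\log|\mathcal N|\le C_d\log N$. Rounding either argument to the grid changes $\psi(\langle x,z\rangle)$ by at most $\gamma/4$.

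Round $\nu$ to the grid and draw $J=\lceil C_d\gamma^{-2}\log N\rceil$ points from it. By Hoeffding's inequality, with positive probability the sample average is within $\gamma/4$ of its mean at every $x\in\mathcal N$. It is then within $\gamma$ of the original function on the whole cube.

Thus the set $\mathcal G$ of all averages of $J$ functions $\psi(\langle\cdot,z\rangle)$ with $z\in\mathcal N$ is a uniform $\gamma$-cover of $\mathcal F$. It satisfies $\log|\mathcal G|\le C_d\gamma^{-2}\log^2N$.

*Step 3: choice of the vectors.* For each $g\in\mathcal G$, choose $\theta_g\in[-7,7]$ with

$$\mathbb U(g>\theta_g)\le1/N\le\mathbb U(g\ge\theta_g).$$

Draw all $x_n$ and $z_b$ independently from $\mathbb U$. Call the draw *regular* if, for every $g\in\mathcal G$, fewer than $s$ of the $x_n$ and fewer than $s$ of the $z_b$ lie in $\{g>\theta_g\}$. For large $N$, the probability that the draw is not regular is at most

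$$2|\mathcal G|\binom NsN^{-s}\le2|\mathcal G|/s!\le\gamma/7.$$

Let $\Psi_{n,b}=\psi(\langle x_n,z_b\rangle)$. The average of $\Psi_{n,b}A_{n,b}$ is at most $7$ and has expectation at least $8\gamma$. We can therefore fix a regular draw for which

$$\frac1{NK}\sum_{n,b}\Psi_{n,b}A_{n,b}\ge7\gamma.\tag{8}$$

*Step 4: rank-one terms.* Let $u$ be a probability vector on $[N]$, and let $f\in\mathcal F$. Choose $g\in\mathcal G$ within $\gamma$ of $f$, and let $\mu$ be $\mathbb U$ conditioned on $\{g\ge\theta_g\}$. Then $\mu$ has density at most $N$, and regularity gives

$$\sum_nu_nf(x_n)\le\theta_g+\gamma+14s\|u\|_\infty\le\int f\,d\mu+2\gamma+14s\|u\|_\infty.$$

The same statement holds for the points $z_b$.

Given also a probability vector $w$ on $[K]$, apply this first to $f=\sum_bw_b\psi(\langle\cdot,z_b\rangle)$. Then apply it to the points $z_b$, the weights $w$, and the function $\int\psi(\langle x,\cdot\rangle)\,\mu(dx)\in\mathcal F$. The resulting double integral is at most $\gamma$ by Lemma B.1. Hence

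$$u^\top\Psi w\le5\gamma+14s(\|u\|_\infty+\|w\|_\infty).\tag{9}$$

*Step 5: summation.* Write

$$e=|A-D|_1,\qquad\sigma_1=\frac1N\sum_j\|f_j\|_\infty\bar g_j,\qquad\sigma_2=\frac1K\sum_j\bar f_j\|g_j\|_\infty.$$

Apply (9) to each nonzero term of $D$ after normalization. Since $\sum_j\bar f_j\bar g_j=|D|_1\le1+e$, inequality (8) gives

$$7\gamma-7e\le5\gamma(1+e)+14s(\sigma_1+\sigma_2).$$

For each $j$, choose a row where $f_j$ is largest. Then $NK\sigma_1$ is at most the sum of the entries of $D$ in these at most $R$ rows. Since $A\le1$, this yields $\sigma_1\le R/N+e$. Likewise $\sigma_2\le R/K+e$, which is the final assertion.

Substituting the bound on $\sigma_1$ gives $2\gamma\le26s(e+R/N+\sigma_2)$. Finally, $\gamma/(13s)\ge c_dN^{-288/d}\ge3\omega$ for large $N$. ∎

For the two lower bounds, let $d$ be the largest even integer with $2d^2+1\le r$. When $r\ge10^7$, we have $d\ge\sqrt r/2\ge1500$.

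*Proof of Theorem 4.1(b).* Apply Proposition B.2 with both dimensions equal to $R^2$, so that $\omega=R^{-600/d}$. If $\operatorname{rank}_+D\le R$, then $2|A-D|_1+2/R\ge3\omega$. For large $R$ this implies $|A-D|_1\ge\omega$.

Repeat each row vector $\lfloor N/R^2\rfloor$ times and each column vector $\lfloor T/R^2\rfloor$ times. Give the remaining units and days the zero vector, and define $\Theta^*$ by (2). The copies of $A$ occupy at least a quarter of the pairs $(n,t)$.

Let $\Theta\in\Gamma_\infty(R,T)$. Subtract the average of its slices with $m\le M/2$ from the average of those with $m>M/2$. Then average over the copies of each row and column, obtaining an $R^2\times R^2$ matrix $D$. Because the policy factors are nondecreasing, $\operatorname{rank}_+D\le R$.

Each of the two groups contains at least $M/3$ levels, so $\omega\le|A-D|_1\le12|\Theta-\Theta^*|_1$. Therefore, for large $R$,

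$$|\Theta-\Theta^*|_2^2\ge R^{-2400/\sqrt r}/144\ge R^{-3600/\sqrt r}.\qquad∎$$

## Appendix C: Proof of Theorem 4.2

### C.1. Proof of part (a)

Put

$$\omega=N^{-300/d}\ge N^{-1/5},\qquad K=\lfloor\omega N/3\rfloor,\qquad L=\lfloor N/(3K)\rfloor.$$

For large $N$ we have $K\ge\omega N/4$ and $N/6\le KL\le N/3$. Take the vectors and the $N\times K$ matrix $A$ of Proposition B.2. Divide the *window* of days $KL+1,\dots,2KL$ into $K$ consecutive blocks of length $L$. Give every day in block $b$ the vector $z_b$, and give all other days the zero vector. Define $\Theta^*$ by (2).

Let $\mathcal A=\Theta^*+\mathcal E$, where $\mathcal E$ has independent uniform $\pm1$ entries. Assumption B holds. The observed signs $\varepsilon_{n,t}=\mathcal E_{n,X_{n,t},t}$ are independent, uniform, and independent of the policies.

Put $\zeta=3\sqrt{\log N/N}=o(\omega^2)$. By Hoeffding's inequality and a union bound, with probability at least $1-1/N$ we have $|\langle\Theta^*,\mathcal E\rangle_\Omega|\le\zeta$ and, for all $m,t,t'$,

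$$\Big|\frac1N\sum_n1\{\varepsilon_{n,t'}=1\}\,1\{X_{n,t}=m\}\,\varepsilon_{n,t}-\frac{p_m}2\,1\{t=t'\}\Big|\le\zeta.\tag{10}$$

The rest of the argument is deterministic on this event.

Suppose that $\hat\Theta\in\Gamma_B(R,\kappa)$ has factors $U,V,W$ as in (1), and that $E=\hat\Theta-\Theta^*$ satisfies $|E|_2\le\omega^3$. We show that $\hat\Theta$ is not a fit. This suffices because $\omega^6\ge N^{-3600/\sqrt r}$.

Consider the fitted contrast

$$\hat D_{n,t}=\hat\Theta_{n,M,t}-\hat\Theta_{n,1,t}=\sum_jU_{n,j}(V_{M,j}-V_{1,j})W_{t,j}.$$

The true contrast $D^*$ equals $A_{n,b}$ on block $b$ and vanishes outside the window. We have $|\hat D-D^*|_1\le M\omega^3$.

*Case 1: $\kappa\le2$.* Every column of $W$ is nonnegative and monotone. For $t$ in the window it follows that

$$\hat D_{n,t}\le\hat D_{n,t-KL}+\hat D_{n,t+KL}.$$

The true contrast vanishes on both days on the right. Summing over units and over the window gives $|A|_1\le6M\omega^3$. But (7) with $R=0$ gives $|A|_1\ge3\omega$. So this case cannot occur for large $N$.

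*Case 2: $\kappa\ge3$ and $R>2K$.* The tensor $\Theta^*$ belongs to $\Gamma_B(K+1,3)$, with one constant component and one component for each block. For each $t'\le K$, add the component with entries $1\{\varepsilon_{n,t'}=1\}\,1\{t=t'\}$. The resulting tensor $\Theta'$ lies in $\Gamma_B(R,\kappa)$.

Summing (10) over $m$ with $t=t'$ shows that at least $N/3$ signs are positive on each day. The tensor $\Theta'$ removes these residuals on $K$ days, so

$$F(\Theta')\le1-\frac K{3N}\le1-\frac\omega{12}.$$

On the other hand, $F(\hat\Theta)\ge1-2|E|_\Omega\ge1-2\sqrt M\omega^3$. The difference exceeds $1/N$ for large $N$.

*Case 3: $R\le2K$.* Average $\hat D$ over each block. This gives a matrix $D=\sum_jf_jg_j^\top$, where $f_j=(V_{M,j}-V_{1,j})U_{:,j}$ and $g_j$ is the vector of block averages of $W_{:,j}$. We have $|A-D|_1\le6M\omega^3\le\omega$ and $R/N\le\omega$.

Let $\bar U_j$ be the average of $U_{:,j}$, and let $t_j$ maximize $W_{t,j}$. Inequality (7) implies

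$$\sum_j\bar U_jV_{M,j}W_{t_j,j}\ge\omega K\ge\omega^2N/4.\tag{11}$$

Let $H$ be the tensor with the same factors $V,W$ and with unit factor

$$U'_{n,j}=\bar U_j\,1\{\varepsilon_{n,t_j}=1\}.$$

Then $0\le H_{n,m,t}\le N^{-1}\sum_{n'}\hat\Theta_{n',m,t}$. Hence the entries of $H$ are at most $B$, and $|H|_2\le|\hat\Theta|_2\le3$. The two tensors share $V$ and $W$, so the segment between them lies in $\Gamma_B(R,\kappa)$. By (10) and (11),

$$\langle H,\mathcal E\rangle_\Omega\ge\frac{p_M}{2N}\sum_j\bar U_jV_{M,j}W_{t_j,j}-\frac\zeta N\sum_{j,m,t}\bar U_jV_{m,j}W_{t,j}\ge\frac{p_M\omega^2}8-3M\zeta.$$

Put $G=H-\hat\Theta$, so that $|G|_\Omega^2\le36M$. For large $N$,

$$\begin{aligned}
\langle G,\mathcal A-\hat\Theta\rangle_\Omega
&=\langle H,\mathcal E\rangle_\Omega-\langle\Theta^*,\mathcal E\rangle_\Omega-\langle E,\mathcal E\rangle_\Omega-\langle G,E\rangle_\Omega\\
&\ge\frac{p_M\omega^2}8-(3M+1)\zeta-7M\omega^3\ \ge\ \frac{p_M\omega^2}9.
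\end{aligned}$$

Write $a=p_M\omega^2/9$ and take $\eta=a/(36M)\in(0,1)$. Then

$$F(\hat\Theta)-F(\hat\Theta+\eta G)\ge2\eta a-36M\eta^2=\frac{a^2}{36M}.$$

Since $\omega^4\ge N^{-4/5}$, this exceeds $1/N$ for large $N$.

The three cases cover all $(R,\kappa)$, and none of the thresholds on $N$ depends on these parameters. ∎

### C.2. Proof of parts (b) and (c)

We use a standard oracle inequality and include its proof. Constants may depend on $M$, $p$ and $B<\infty$. Let $\mathcal C$ be a nonempty set of tensors with entries in $[0,B]$ and nonnegative CP rank at most $R\le N$.

Each rank-one term of a member of $\mathcal C$ has entries at most $B$. It can thus be written as $B$ times a product of three vectors with entries in $[0,1]$. Discretizing these vectors shows that $\mathcal C$ has an entrywise $1/N$-cover, with centers in $\mathcal C$, whose logarithmic size is at most $CRN\log N$.

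Let

$$\mathcal L(\Theta)=\frac1{N^2}\sum_{n,m,t}p_m(\Theta_{n,m,t}-\Theta^*_{n,m,t})^2.$$

For fixed $\Theta\in\mathcal C$, the difference $F(\Theta)-F(\Theta^*)$ is an average of $N^2$ independent variables and has mean $\mathcal L(\Theta)$. Each variable is bounded in absolute value by $B^2$, and its second moment is at most $4B^2$ times its mean. Apply Bernstein's inequality and a union bound over the cover. Both $F$ and $\mathcal L$ are $2B$-Lipschitz in the entrywise maximum norm, so with probability at least $1-1/N$,

$$|F(\Theta)-F(\Theta^*)-\mathcal L(\Theta)|\le\frac12\mathcal L(\Theta)+\frac{CR\log N}N\qquad\text{for all }\Theta\in\mathcal C.$$

The loss $\mathcal L(\Theta)$ is within constant factors of $|\Theta-\Theta^*|_2^2$. Every fit over $\mathcal C$ therefore satisfies

$$|\hat\Theta-\Theta^*|_2^2\le C\inf_{\Theta\in\mathcal C}|\Theta-\Theta^*|_2^2+\frac{CR\log N}N.$$

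For part (c), take $\mathcal C=\mathcal M_r$, $R=r$ and $B=3$. For part (b), take $\mathcal C=\Gamma_B(\lfloor\sqrt N\rfloor,N)$. Theorem 4.1(a) bounds the right side by

$$C\,C_rN^{-1/(26\sqrt r)}+CN^{-1/2}\log N,$$

which is at most $N^{-1/(30\sqrt r)}$ for large $N$. ∎
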